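\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}

\title{Reconstruction of dynamical systems from one unlabeled point cloud: critical dimensions and sharp sampling thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the drift of a stochastic dynamical system can be reconstructed from one trajectory whose samples have lost their time labels and their order. The invariant measure determines only the reversible part of the drift, but the point cloud contains more than the invariant measure. We consider a smooth drift with constant isotropic noise on the $d$-dimensional torus, sampled at $N$ Poisson times with mean gap $h$. Given the invariant density, the drift can be consistently reconstructed, up to the sign of its irreversible part, if and only if $d\ge4$, $Nh\to\infty$ and $h=o(h_*)$. Here $h_*=1$ for $4\le d\le7$, $h_*=\sqrt{\log N}$ for $d=8$, and $h_*=N^{(d-8)/(d+4)}$ for $d\ge9$. No parametric form is assumed, and the threshold is attained by an explicit statistic of close pairs. In dimensions two and three, we prove that the occupation measures of any two systems with the same invariant density have mutually contiguous laws, however long the trajectory is. The proof rewires the path at its double points.
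\end{abstract}

\section{Introduction}

Many experiments record the states that a system has visited but not the times of the visits. Derivatives cannot be estimated from such data, so the dynamics must be inferred from the distribution of the points. Zeng et al.\ \cite{Zeng} do this for deterministic trajectories observed at random hidden times. For long noisy trajectories, the Eulerian methods of \cite{Yang,BMY} fit a velocity field to the invariant measure through the stationary Fokker--Planck (FP) equation. Chen, Das, Guo and Zhong \cite{CDGZ} make this approach mesh-free by estimating the score of the invariant density, and they select the velocity of minimal energy. They treat examples in up to five dimensions, but reconstruct only part of the velocity of the three-dimensional Lorenz-63 system. They leave open whether that difficulty is inherent or is caused by training.

It is classical that infinitely many drifts share one invariant density. Uniqueness can be restored by structural assumptions, such as a known dependence graph \cite{SD1,SD2}, or by observing several measures \cite{BY}. However, a cloud sampled from a trajectory also carries fluctuations around the invariant measure, and these depend on the irreversible part of the drift \cite{RS}. The closest work that we know is by Pemmasani \cite{Pem}. It studies what the \emph{law} of the occupation times determines for a finite chain. It also reports a companion result for diffusions on closed manifolds of dimension at least two: the central limit covariance of the occupation integrals leaves only time reversal undetermined. The Fisher information of empirical distributions is studied in \cite{Smiga}, and a method that restores the time order of the data is proposed in \cite{Tran}.

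In this paper, the data are a \emph{single realization} of the cloud, as in \cite{CDGZ}, and we ask whether any method can recover the dynamics from it. For Poisson sampling on the torus, we give a necessary and sufficient condition in every dimension $d\ge2$. The answer differs from the one for laws. For $d\le3$, the information about the irreversible part stays bounded as the trajectory becomes longer and the sampling denser. For $4\le d\le7$, the dynamics can be recovered from a long trajectory as soon as the mean gap tends to zero, however slowly. For $d\ge8$, the mean gap may even tend to infinity.

The proofs build on several earlier ideas. Exchanging path segments with common endpoints is the block-switch transformation of Diaconis and Freedman \cite{DF}, and rewiring is familiar from loop soups \cite{Werner}. Hoeffding's decomposition \cite{Hoeffding} is used in \cite{MB} to control the Fisher information of sums. A Hilbert--Schmidt criterion for unordered data is known in the broken sample problem, which concerns independent pairs \cite{BH,JWX}. Our main new step is a multiscale identity, obtained by rewiring the path at double points, which cancels the part of the likelihood derivative that grows with time.

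Section \ref{sec:back} describes the model. Section \ref{sec:main} states the results and constructs the estimator. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. The detailed proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Invariant measures, scores, and circulation}

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and consider
\[
dX_t=v(X_t)\,dt+\sqrt{2D}\,dW_t,\qquad v\in C^\infty(\Omega;\mathbb R^d).
\]
The constant $D>0$ is known, and we rescale time so that $D=1$. The invariant measure is $\pi=\rho\,dx$ with $\rho$ smooth and positive, and its score is $s=\nabla\log\rho$. The stationary FP equation $\nabla\cdot(\rho v)=\nabla^2\rho$ says exactly that
\[
v=s+w,\qquad w\in\cW_\rho:=\{w\in C^\infty(\Omega;\mathbb R^d):\nabla\cdot(\rho w)=0\}.
\]
We call $w$ the \emph{circulation} and write $\PP_w$ for the law of the stationary process $(X_t)_{t\in\mathbb R}$. Time reversal maps $\PP_w$ to $\PP_{-w}$. In particular, $\PP_0$ is reversible.

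Since $\int s\cdot w\,dx=-\int\nabla\cdot w\,dx=0$, we have $\|s+w\|_{L^2}^2=\|s\|_{L^2}^2+\|w\|_{L^2}^2$. On the torus, the minimal-energy principle of \cite{CDGZ} therefore selects $w=0$. Our subject is the recovery of the true $w$.

\subsection{Unlabeled point clouds and occupation measures}

Let $0<\mathsf t_1<\mathsf t_2<\cdots$ be a Poisson process of rate $1/h$, independent of $X$, and put $Y_i=X_{\mathsf t_i}$. The mean gap $h=h_N$ is known. The \emph{point cloud} and the \emph{occupation measure} are
\[
\cC_N=\sum_{i=1}^N\delta_{Y_i},\qquad \mu_T=\int_0^T\delta_{X_t}\,dt .
\]
We write $\TV_{w,w'}(\mathcal S)$ for the total variation distance between the laws of a statistic $\mathcal S$ under $\PP_w$ and $\PP_{w'}$. Given $X$ and $\mathsf t_{N+1}=T$, the cloud consists of $N$ independent draws from $\mu_T/T$. Hence
\begin{equation}\label{eq:cloud}
\TV_{w,w'}(\cC_N)\le\sup_{T>0}\TV_{w,w'}(\mu_T).
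\end{equation}
By time reversal, neither statistic distinguishes $w$ from $-w$.

\section{Reconstruction from one point cloud}\label{sec:main}

\subsection{Problem formulation and main result}

An estimator is a measurable function of $\cC_N$. Unless stated otherwise it may use $\rho$, which amounts to assuming that score estimation has been carried out without error. For $d\ge4$, define
\[
h_*=h_*(N)=\begin{cases}1,&4\le d\le7,\\ \sqrt{\log N},&d=8,\\ N^{(d-8)/(d+4)},&d\ge9.\end{cases}
\]

\begin{theorem}[Sharp threshold for reconstruction]\label{thm:main}
Fix $\rho$ and a sequence $h=h_N>0$. The following are equivalent, with limits of estimators taken in $\PP_w$-probability as $N\to\infty$.
\begin{enumerate}
\item[(i)] There are estimators with $\|\widehat\Sigma_N-w\otimes w\|_\infty\to0$ for every $w\in\cW_\rho$.
\item[(ii)] There are estimators with $\min_\pm\|\widehat w_N\pm w\|_\infty\to0$ for every $w\in\cW_\rho$ such that $\{w\ne0\}$ is connected.
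\item[(iii)] $d\ge4$, $Nh\to\infty$, and $h/h_*\to0$.
\end{enumerate}
\end{theorem}

Statement (ii) is the recovery of the whole drift up to time reversal. Connectedness is used only to pass from $w\otimes w$ to one global sign. The theorem follows from the next three results.

\subsection{The obstruction in dimensions two and three}

\begin{theorem}[Bounded information]\label{thm:low}
Let $d\le3$, and let $w,w'\in\cW_\rho$ satisfy $\|w\|_\infty,\|w'\|_\infty\le\beta$. Then
\[
\sup_{T>0}\TV_{w,w'}(\mu_T)\le C(\rho,\beta)\,\|w-w'\|_\infty .
\]
Moreover, for any times $T_n$ and events $B_n\in\sigma(\mu_{T_n})$, we have $\PP_w(B_n)\to0$ if and only if $\PP_{w'}(B_n)\to0$. In particular, $\sup_T\TV_{w,w'}(\mu_T)<1$.
\end{theorem}

The second assertion does not require $w$ and $w'$ to be close. By \eqref{eq:cloud}, every test between the two systems based on the cloud has total error probability at least some $c>0$, independent of $N$ and $h$. With time labels, the Fisher information grows linearly in $T$.

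Brownian paths have double points exactly when $d\le3$ \cite{DEK}. At double points, segments can be exchanged and cycles can be reversed without changing $\mu_T$. Appendix \ref{app:low} uses these moves to replace the likelihood derivative, which has size $\sqrt T$, by a variable of size $O(1)$ with the same conditional expectation given $\mu_T$.

\subsection{The obstruction for sparse sampling}

\begin{theorem}[Sparse sampling]\label{thm:sparse}
Let $d\ge4$, $N\ge4$, and $h\ge\kappa h_*$ with $\kappa>0$. If $w,w'\in\cW_\rho$ satisfy $\|w\|_\infty,\|w'\|_\infty\le\beta$, then
\[
\TV_{w,w'}(\cC_N)\le C(\rho,\beta,\kappa)\,(h_*/h)^{1/2}\,\|w-w'\|_\infty .
\]
\end{theorem}

The proof is in Appendix \ref{app:sparse}.

\subsection{Velocity reconstruction from close pairs}\label{sec:est}

The displacements between close points of the cloud are slightly anisotropic. The anisotropy is governed by the traceless part $\Theta^\circ$ of
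\[
\Theta=\nabla s+w\otimes w .
\]
To measure it, let $d\ge4$, fix an integer $M\ge2$, and choose $\eta\in C_c^\infty(\frac12,1)$ with
\[
\int\eta(\varrho)\varrho^3\,d\varrho=4d(d^2-4),\qquad\int\eta(\varrho)\varrho^{d-1+j}\,d\varrho=0\quad(2\le j<M).
\]
This is possible because the powers are distinct. For $x,y\in\Omega$, let $z=y-x$ be the shortest displacement and $m=x+z/2$ the midpoint. For $r\le\frac14$ and a smooth function $\varphi$, put
\[
H_r(x,y)=\varphi(m)\,\eta\Big(\frac{|z|}r\Big)\Big(\frac{z\otimes z}{|z|^2}-\frac Id\Big).
\]
Kernels act on $L^2(\pi)$. We write $\Pi$ for the projection onto constants and $\widehat H=(I-\Pi)H(I-\Pi)$ for the centering of a kernel $H$. Since $H_r$ is symmetric,
\[
U_r(\varphi)=\frac h{Nr^4}\sum_{i<j}\widehat H_r(Y_i,Y_j)
\]
is a function of the cloud. With $T=Nh$, set
\[
r_-=\begin{cases}\max(h^{1/2},T^{-1/7}),&4\le d\le7,\\ T^{-1/7},&d=8,\\ T^{-1/(d-2)},&d\ge9,\end{cases}
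\qquad r_+=\begin{cases}r_-^{1/2},&d\le8,\\ r_-,&d\ge9.\end{cases}
\]
Let $\mathcal R=\{2^jr_-:j\ge0\}\cap[r_-,r_+]$ and $\sigma(r)=r^{d/2-4}(h+r^2)$, and define
\begin{equation}\label{eq:eps}
\varepsilon_N^2=r_++\frac{\max_{r\in\mathcal R}\sigma(r)^2}{|\mathcal R|}+\frac{(1+h)^2}{Tr_-^6}.
\end{equation}
The estimator has three stages.
\begin{itemize}
\item \textbf{Stage 1.} For each real Fourier basis function $\varphi$ of frequency at most $L_N=\varepsilon_N^{-1/(2M+2d)}$, average $U_r(\varphi)$ over $r\in\mathcal R$. The Fourier sum with these coefficients estimates $\rho\Theta^\circ$.
\item \textbf{Stage 2.} Divide by $\rho$ and subtract $(\nabla s)^\circ$ to get a matrix field $E_N$. Put $\widehat\Sigma_N=E_N+|E_N|\,I/\sqrt{d(d-1)}$, where $|\cdot|$ is the Frobenius norm.
\item \textbf{Stage 3.} Let $\widehat w_N$ be the first element $\tilde w$ of a fixed dense sequence in $C^1$ at which $\|\tilde w\otimes\tilde w-\widehat\Sigma_N\|_\infty+\varepsilon_N^{1/4}\|\tilde w\|_{C^1}$ is within $\varepsilon_N^{1/4}$ of its infimum.
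\end{itemize}

\begin{theorem}[Consistency]\label{thm:est}
Under condition (iii), $\varepsilon_N\to0$ and these estimators satisfy (i) and (ii). Suppose in addition that $d\ge8$, or that $h\le N^{-\alpha}$ for some $\alpha>0$. Then $\rho$ need not be known: for $M$ large enough, one may replace $\widehat H_r$ by $H_r$ and $\rho$ by a truncated empirical Fourier series.
\end{theorem}

The proof is in Appendix \ref{app:est}. The estimator does not try to reorder the points. For instance, it is consistent when $d=5$ and $h=1/\log N$. A typical step then has length of order $(\log N)^{-1/2}$, while nearest neighbors are at distance of order $N^{-1/5}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:est} shows that (iii) implies (i) and (ii). If (iii) fails, then $d\le3$, or $h\ge\kappa h_*$ along a subsequence, or $Nh$ is bounded along a subsequence. In each case $\TV_{w,w'}(\cC_N)\le C\|w-w'\|_\infty$ along a subsequence, for $w,w'$ in any bounded set. The first two cases follow from \eqref{eq:cloud} and Theorems \ref{thm:low} and \ref{thm:sparse}. In the third, Girsanov's theorem, applied conditionally on the sampling times, gives the bound $\|w-w'\|_\infty\,\E\sqrt{\mathsf t_N}\le\|w-w'\|_\infty\sqrt{Nh}$.

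Take the nowhere vanishing fields $w=e_1/\rho$ and $w'=(1+\theta)w$, with $\theta>0$ so small that the bound is at most $\frac12$. Estimators as in (i) or (ii) would force $\TV_{w,w'}(\cC_N)\to1$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[\textbf{Constant drift}]
The following heuristic explains the dimensions four and eight. It is not used in the proofs. Let $\rho=1$ and let $w$ be constant. For large $T=Nh$, the Fourier mode of $\cC_N/N$ with wave vector $\xi$ has variance close to
\[
\frac1T\Big(h+\frac{2|\xi|^2}{|\xi|^4+(w\cdot\xi)^2}\Big).
\]
The relative effect of $w$ is of order $(|\xi|^2+h|\xi|^4)^{-1}$. For $h=0$ this is square summable exactly when $d\le3$. For $h>0$ it is square summable exactly when $d\le7$.
\end{example}

\begin{example}[\textbf{Van der Pol and Lorenz-63 systems}]
Take a smooth periodic field that agrees with either system on a large box. After rescaling, Theorem \ref{thm:low} applies at every noise level. No method can distinguish the system from its minimal-energy substitute with error probability tending to zero, even with the exact score and the complete occupation measure. In this setting, the difficulty raised in \cite{CDGZ} is inherent in the data.
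\end{example}

\begin{example}[\textbf{Lorenz-96 system}]
For a periodic extension of the five-dimensional model in \cite{CDGZ}, Theorem \ref{thm:est} recovers $w\otimes w$ when $Nh\to\infty$ and $h\to0$. For the forty-dimensional model, it suffices that $Nh\to\infty$ and $h=o(N^{8/11})$. When $h\to\infty$, the estimator relies on the few short gaps of the Poisson process.
\end{example}

\begin{rem}
The constants may be very large when the noise is weak. Theorem \ref{thm:low} shows that the information in the cloud is bounded, but it need not be small.
\end{rem}

\section{Conclusion}\label{sec:con}

We have characterized the dimensions and sampling rates at which one unlabeled point cloud determines a smooth drift. Consistent reconstruction is impossible below dimension four. From dimension four on, a statistic of close pairs achieves it whenever any method can. Our proofs concern the torus, known constant diffusion, and exact observations at Poisson times. Equally spaced times and unbounded domains remain to be studied. So does the case of unknown $\rho$ when $4\le d\le7$ and $h$ decays more slowly than every power of $N$.

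\appendix

\section{Preliminaries}\label{app:pre}

In Appendices \ref{app:pre}--\ref{app:sparse}, $w,u\in\cW_\rho$ satisfy $\|w\|_\infty\le\beta$ and $\|u\|_\infty\le1$. Expectations are taken under $\PP=\PP_w$. Constants $c,C$ depend only on $\rho$ and $\beta$, and also on $\kappa$ in Appendix \ref{app:sparse}. A dot denotes the derivative along $w+\theta u$ at $\theta=0$.

Let $\dot L$ be the derivative of the log-likelihood of the ordered data, and let $\mathcal S$ be a statistic of those data. The derivative of $\PP_{w+\theta u}(B)$ is $\E[1_B\dot L]$. Integrating along the segment from $w$ to $w'$ gives
\begin{equation}\label{eq:tv}
\TV_{w,w'}(\mathcal S)\le\|w-w'\|_\infty\,\sup\big\|\E[\dot L\mid\mathcal S]\big\|_2 ,
\end{equation}
where the supremum is over all admissible base points and directions.

Let $p_t(x,y)$ be the transition density of $\PP_w$ with respect to $\pi$, and let $p_t^0$ be that of $\PP_0$. The density for $\PP_{-w}$ is $p_t(y,x)$. A kernel is \emph{centered} if its $\pi$-integral in either variable vanishes. Since $\pi$ does not depend on $w$, both $p_t-1$ and $\dot p_t$ are centered. Write $z=y-x$, and let $\gamma_t(z)$ be the standard heat kernel of $\Omega$ at time $C_0t$, for a large constant $C_0$.

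\begin{lemma}[Kernel estimates]\label{lem:kernel}
For $t\le1$,
\begin{gather*}
ct^{-d/2}e^{-C|z|^2/t}\le p_t\le C\gamma_t,\qquad|\nabla_xp_t|+|\nabla_yp_t|\le Ct^{-1/2}\gamma_t,\\
|\dot p_t|\le Ct^{1/2}\gamma_t,\qquad|\dot p_t(x,y)+\dot p_t(y,x)|\le Ct\gamma_t .
\end{gather*}
For $t\ge1$, we have $p_t\ge c$ and $|p_t-1|+|\nabla p_t|+|\dot p_t|\le Ce^{-ct}$.
\end{lemma}

\begin{proof}
The two-sided Gaussian bound for bounded drifts is Aronson's \cite{Aronson}. The gradient bound for $p^0$ is classical, since its coefficients are smooth. Duhamel's formula gives $p_t=\sum_{n\ge0}q^n_t$, where $q^0=p^0$ and
\[
q_t^{n+1}(x,y)=\int_0^t\!\!\int p^0_{t-t'}(x,x')\,w(x')\cdot\nabla_{x'}q^n_{t'}(x',y)\,\pi(dx')\,dt' .
\]
By induction and the semigroup property of $\gamma$,
\[
|q_t^n|+t^{1/2}|\nabla_xq_t^n|\le\frac{C^{n+1}\|w\|_\infty^n\,t^{n/2}}{\Gamma((n+1)/2)}\,\gamma_t .
\]
The same bound holds for the corresponding $n$-linear form in $w$. This gives the bounds on $\nabla_xp_t$ and $\dot p_t$, and time reversal gives the bound on $\nabla_yp_t$. The kernel $q^1_t$ is antisymmetric, because $p^0$ is symmetric and $w\cdot\nabla$ is skew-symmetric in $L^2(\pi)$. So only terms with $n\ge2$ contribute to the symmetric part of $\dot p_t$.

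For $t\ge1$, the bounds on $p_t$ and its gradient follow from $p_{1/2}\ge c$, Doeblin's argument and the semigroup property. For $\dot p_t$, write $t=nt'$ with $t'\in[\frac12,1]$ and differentiate the $n$-fold composition of $p_{t'}$. As $\dot p_{t'}$ is bounded and centered, each of the $n$ terms is $O(e^{-ct})$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

In this appendix $d\le3$. By Girsanov's theorem, the likelihood derivative of $X_{[0,T]}$ is
\[
M_T=\frac1{\sqrt2}\int_0^Tu(X_t)\cdot dW_t .
\]
Put $\omega(p)=p\log(e/p)$. Call a family $(Z_T)_{T\ge200}$ of square integrable variables \emph{$\Lambda$-tame} if
\begin{enumerate}
\item[(T1)] $\|\E[Z_T\mid\mu_T]\|_2\le\Lambda$ for all $T$;
\item[(T2)] $\limsup_n|\E[Z_{T_n}1_{B_n}]|\le\Lambda\,\omega(p)$ whenever $T_n\to\infty$, $B_n\in\sigma(\mu_{T_n})$ and $\PP(B_n)\to p$.
\end{enumerate}
Tameness depends only on $\E[Z_T\mid\mu_T]$. It is preserved by $L^2$-convergent sums and integrals, with the constants adding, because (T1) supplies the domination needed in (T2). We will show that $M_T$ is $C$-tame.

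\subsection{Intersection statistics}

For a functional $f$ of the path, let $f^t$ be its shift by time $t$. A \emph{probe} is a measurable family $(f_\ell,\zeta_\ell)_{\ell\in[1,2]}$. Here $f_\ell$ is a function of $X_{[-2,2]}$ with $\|f\|:=\sup_\ell\|f_\ell\|_{12}<\infty$, and either $\zeta_\ell=X_0$ (one \emph{pin}) or $\zeta_\ell=(X_0,X_\ell)$ (two pins). A probe defines random signed measures
\[
\xi_{t,\ell}=f_\ell^t\,\delta_{\zeta_\ell^t}
\]
on $\Omega$ or $\Omega^2$. All densities below are taken with respect to powers of $\pi$. Let $m_\ell$ be the density of $\E\xi_{0,\ell}$. Let $c_{t,\ell,\ell'}$ be the density of the covariance $\E[\xi_{0,\ell}\otimes\xi_{t,\ell'}]-\E\xi_{0,\ell}\otimes\E\xi_{0,\ell'}$, which exists whenever the pin times are distinct. Put
\[
\Gamma=\int_{\mathbb R}\int_1^2\!\!\int_1^2|c_{t,\ell,\ell'}|\,d\ell\,d\ell'\,dt .
\]
The next lemma is the only place where the dimension matters.

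\begin{lemma}[Covariance of a probe]\label{lem:probe}
We have $\|m_\ell\|_2\le C\|f\|$ and $\|\Gamma\|_2\le C\|f\|^2$. If $c_{t,\ell,\ell'}=0$ for $|t|>\tau$, where $\tau\le2$, then $\|\Gamma\|_2\le C\tau^{1/6}\|f\|^2$.
\end{lemma}

\begin{proof}
The first bound holds because $\zeta_\ell$ has a bounded density. It also holds for the mean density $\bar m_\ell$ of the probe $|f|$. For $|t|\ge5$, the joint law of the two windows has density $1+O(e^{-c|t|})$ with respect to the product of their laws. Hence $|c_{t,\ell,\ell'}|\le Ce^{-c|t|}\bar m_\ell\otimes\bar m_{\ell'}$, and these lags contribute at most $C\|f\|^2$.

Let $\nu=dt\,d\ell\,d\ell'\,d\PP$ on $\{|t|\le5\}$, and let $q$ be the density of $\zeta=(\zeta_\ell,\zeta^t_{\ell'})$ under $\nu$. Put $G=\int_0^7p_t\,dt$. Order the pin times and use their gaps as integration variables. This bounds $q$ by a finite sum of products $\prod_jG(x_j,x_{j+1})$, one for each ordering of the pins. Since $d\le3$,
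\[
\sup_x\|G(x,\cdot)\|_{5/2}\le C\int_0^7t^{-3d/10}\,dt<\infty ,
\]
so $\|q\|_{5/2}\le C$. For $\tau\le5$, let $F=|f_\ell f^t_{\ell'}|1_{|t|\le\tau}$. The image of $F\nu$ under $\zeta$ has density $q\bar F$, where $\bar F$ is the conditional $\nu$-mean of $F$ given $\zeta$. By the inequalities of H\"older and Jensen,
\[
\int(q\bar F)^2\le\Big(\int\bar F^6q\Big)^{1/3}\Big(\int q^{5/2}\Big)^{2/3}\le C\|F\|_{L^6(\nu)}^2\le C\tau^{1/3}\|f\|^4 .
\]
The product of the means contributes at most $C\tau\|f\|^2$ to $\|\Gamma\|_2$ on $|t|\le\tau$. Both claims follow.
\end{proof}

A \emph{network} consists of $n\le4$ probes, a perfect matching of their pins, and a weight. Two pins of the same probe are never matched. The weight $\phi=\phi_T(t,\ell)$ is a bounded function on $[0,T]^n\times[1,2]^n$, supported where $t_{i+1}-t_i\ge T/20$ for all $i$. Put
\[
|\phi|_T^2=T^{-n}\int\sup_\ell\phi(t,\ell)^2\,dt .
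\]
The weights are \emph{regular} if they are uniformly bounded and $|\phi_T-\phi_\infty(\cdot/T)|_T\to0$ for some function $\phi_\infty$ on $[0,1]^n$. Let $\mathcal D^\epsilon$ be the product of $p^0_\epsilon(x,x')$ over all matched pairs of pins, and define
\[
\cN^\epsilon=T^{1-n}\int\phi(t,\ell)\,\big\langle\xi^1_{t_1,\ell_1}\otimes\cdots\otimes\xi^n_{t_n,\ell_n},\mathcal D^\epsilon\big\rangle\,dt\,d\ell .
\]
For $J\subset\{1,\dots,n\}$, define $\cN_J^\epsilon$ by replacing $\xi^i$ with $\xi^i-\E\xi^i$ for $i\in J$ and with $\E\xi^i$ for $i\notin J$. Then $\cN^\epsilon=\sum_J\cN_J^\epsilon$.

\begin{lemma}[Decomposition of a network]\label{lem:net}
As $\epsilon\to0$, each $\cN^\epsilon_J$ converges in $L^2$ to a limit $\cN_J$. With $P=\prod_i\|f^{(i)}\|$ the product of the norms of the probes,
\begin{equation}\label{eq:net}
\|\cN_J\|_2\le C\,T^{1-|J|/2}\,|\phi|_T\,P .
\end{equation}
If $|J|\ge2$ and the weights are regular, then $\cN_J$ is $CP\sup|\phi|$-tame. In both statements $P$ may be replaced by $\tau^{1/12}P$ if the covariance of some probe in $J$ vanishes for lags $|t|>\tau$.
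\end{lemma}

\begin{proof}
Divide $[0,T]$ into $60$ equal intervals, and split $\phi$ according to the intervals containing the $t_i$. Consider one of these boundedly many pieces. Its $n$ intervals, enlarged by $2$ on each side, are separated by at least $T/30-4\ge1$. The joint law of the path on them therefore has bounded density with respect to the product law. So it suffices to bound second moments under the product law, which we denote by $\E^\otimes$.

Let $c^i$ be the covariance density of probe $i$ for $i\in J$, and let $c^i=m^i_\ell\otimes m^i_{\ell'}$ for $i\notin J$. By independence,
\begin{equation}\label{eq:second}
\E^\otimes[\cN_J^\epsilon\cN_J^{\epsilon'}]=T^{2-2n}\int\phi(t,\ell)\phi(t',\ell')\Big\langle\bigotimes_ic^i_{t_i'-t_i,\ell_i,\ell_i'},\mathcal D^\epsilon\otimes\mathcal D^{\epsilon'}\Big\rangle .
\end{equation}
For fixed $t'-t$, the $t$-integral of $|\phi(t,\ell)\phi(t',\ell')|$ is at most $T^n|\phi|_T^2$. Integrating $|c^i|$ over the remaining parameters gives at most $\Gamma_i$ for $i\in J$. For $i\notin J$ it gives at most $2T\iint|m^i_\ell|\otimes|m^i_{\ell'}|\,d\ell\,d\ell'$. Now apply each kernel $p^0_\epsilon$ or $p^0_{\epsilon'}$ to one of the two variables that it joins. This is a contraction in $L^2$. Afterwards every spatial variable occurs in exactly two factors, so repeated use of the Cauchy--Schwarz inequality bounds the integral by the product of their $L^2$ norms. Lemma \ref{lem:probe} now gives \eqref{eq:net} for $\cN_J^\epsilon$, with the stated improvement.

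This argument bounds a multilinear form in the $c^i$ by their norms in the Bochner space $L^2(\text{pins};L^1(\text{parameters}))$, where the lag is not among the parameters if $i\notin J$. The semigroup $p^0_\epsilon$ is strongly continuous on that space, and the $c^i$ do not depend on $T$. Expanding the square by \eqref{eq:second}, we get
\begin{equation}\label{eq:cauchy}
\|\cN_J^\epsilon-\cN_J^{\epsilon'}\|_2\le o(1)\,T^{1-|J|/2}|\phi|_T\qquad(\epsilon,\epsilon'\to0),
\end{equation}
with $o(1)$ independent of $T$. This proves convergence.

For $|J|\ge2$, (T1) follows from \eqref{eq:net}. For $|J|\ge3$, so does (T2). Let $|J|=2$, let $\Lambda$ be the resulting bound on $\|\cN_J\|_2$, and fix $\delta>0$. We make three approximations. First, replace $\cN_J$ by $\cN_J^\epsilon$, using \eqref{eq:cauchy}. Second, replace $p^0_\epsilon$ by a uniformly close finite sum of products of continuous functions. The estimate above controls the error, because it also applies with the constant kernel $1$. Third, replace $\phi_T$ by a rescaled step function close to $\phi_\infty$ in $L^2$, built from boxes in the separated region.

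The result $Z_T'$ can be arranged to satisfy $\limsup_T\|\cN_J-Z'_T\|_2\le\delta$. It is a fixed quadratic polynomial in finitely many variables $T^{-1/2}\int_{\alpha T}^{\alpha'T}\psi^t\,dt$, where each $\psi$ is a square integrable function of $X_{[-2,2]}$ with mean zero. By Lemma \ref{lem:kernel}, the process is $\varphi$-mixing at an exponential rate. These variables therefore converge jointly to a Gaussian vector \cite[Theorem 20.1]{Bill}. Thus $Z'_T$ converges in law to a quadratic Gaussian polynomial $Z$ with $\|Z\|_2\le\Lambda+\delta$. Such a variable satisfies $\PP(|Z|>x\|Z\|_2)\le e^{-cx}$ for $x\ge2$, with $c$ universal \cite[Theorem 6.7]{Janson}. By uniform integrability, for every $x>0$,
\[
\limsup_n\E[|\cN_J|1_{B_n}]\le\delta+xp+\E(|Z|-x)_+ .
\]
Choose $x=C(\Lambda+\delta)\log(e/p)$, or let $x\to\infty$ if $p=0$. Letting $\delta\to0$ gives (T2).
\end{proof}

We write $\cN=\sum_J\cN_J$. To compute its conditional expectation, we test against
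\[
F=\exp\int_0^TV(X_t)\,dt,\qquad V\in C^\infty(\Omega).
\]
By the Stone--Weierstrass theorem, these variables span a dense subspace of $L^2(\sigma(\mu_T))$. For a function $f$ of $X_{[0,r]}$ with $r\ge1$, define the Feynman--Kac kernel $e^f_r$ by
\[
\E\Big[f\,e^{\int_0^rV(X_t)dt}\,\psi(X_0,X_r)\Big]=\iint e_r^f\,\psi\,d\pi\,d\pi .
\]
It belongs to $L^q(\pi\otimes\pi)$ if $f\in L^q$, and $e_r:=e_r^1$ is continuous.

In the networks below, the Markov property expresses $\E[F\cN^\epsilon]$ as an integral of such kernels against $\mathcal D^\epsilon$. Its limit is obtained by identifying matched variables. Indeed, the continuous kernels are uniform limits of finite sums of products. The remaining factors are in $L^2$, so the Cauchy--Schwarz bound above and the strong continuity of $p^0_\epsilon$ apply.

\subsection{Exchanging two segments}

\begin{lemma}[Exchange]\label{lem:swap}
Let $\tau\le2$. Let $a,b\in L^{24}$ be functions of $X_{[-\tau,0]}$ and $X_{[0,\tau]}$ respectively, with $\E[a\mid X_0]=\E[b\mid X_0]=0$.
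\begin{enumerate}
\item[(a)] $\int_\tau^{T-\tau}a^tb^t\,dt$ is $C\tau^{1/12}\|a\|_{24}\|b\|_{24}$-tame.
\item[(b)] If $I_T\subset[0,T/2]$ is an interval of length $\tau$, then $\int_{I_T}b^t\,dt$ is $\tau\|b\|_2$-tame.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to treat the integral over $I=[\tau,T/2]$. The other half follows by time reversal, which preserves $\mu_T$ and exchanges the roles of $a$ and $b$. For (b), put $I=I_T$ and replace $a$ by $1$.

Consider two networks of four one-pin probes, with $1$ matched to $3$ and $2$ matched to $4$. The functionals are $(ab,1,1,1)$ for $\cN$ and $(a,1,b,1)$ for $\cN'$. With $r_i=t_{i+1}-t_i$, both networks have the regular weight
\[
\phi=12^3\,\mathbf 1\{t_1\in I,\ r_1,r_2,r_3\in[T/12,T/6]\}.
\]
Let $\alpha_t(x)=\E[a^te^{\int_0^tV}\mid X_t=x]$ and $\bar\alpha_t(y)=\E[e^{\int_t^TV}\mid X_t=y]$. Then
\[
\E[F\cN]=T^{-3}\int\phi\iint\alpha_{t_1}(x)\,e^b_{r_1}(x,y)\,e_{r_2}(y,x)\,e_{r_3}(x,y)\,\bar\alpha_{t_4}(y)\,\pi(dx)\pi(dy)\,dt .
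\]
The formula for $\E[F\cN']$ is the same with the superscript $b$ moved to $e_{r_3}$. The substitution $r_1\leftrightarrow r_3$ preserves $t_1$, $t_4$ and $\phi$, so the two are equal. Hence
\begin{equation}\label{eq:swap}
\E[\cN-\cN'\mid\mu_T]=0 .
\end{equation}

In (a), the probes $ab$, $a$ and $b$ have mean density zero. So $\cN_J=0$ unless $1\in J$, and $\cN'_J=0$ unless $\{1,3\}\subset J$. The only remaining term with $|J|\le1$ is $\cN_{\{1\}}=\int_Ia^tb^t\,dt$. Since $\E[a\mid X_{[0,\infty)}]=0$, the covariance of the first probe of either network vanishes for lags larger than $\tau$. Now \eqref{eq:swap} and Lemma \ref{lem:net} give (a).

In (b), we have $\cN_{\{1\}}=\int_Ib^t\,dt$. The only other nonzero term with $|J|\le1$ is $\cN'_{\{3\}}=\int_0^T\psi(t)b^t\,dt$, where $\psi$ is deterministic and $|\psi|\le C/T$. Its norm is $O(T^{-1/2})$, because the $b^t$ are uncorrelated at lags larger than $\tau$. The terms with $|J|\ge2$ are also $O(T^{-1/2})$, because $|\phi|_T=O(T^{-1/2})$. Thus $\E[\int_Ib^t\,dt\mid\mu_T]\to0$ in $L^2$, which gives (T2). The triangle inequality gives (T1).
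\end{proof}

\subsection{Reversing a cycle}

For a time interval $I$, put
\[
R_I=\exp\Big(-\frac1{\sqrt2}\int_Iw\cdot dW-\frac14\int_I|w|^2dt\Big),\qquad A_I=\frac12\int_Iu(X_t)\circ dX_t,\qquad g_I=R_IA_I .
\]
Then $R_I=d\PP_0/d\PP_w$ on $\sigma(X_I)$. The Stratonovich integral $A_I$ changes sign under time reversal. Since $\nabla\cdot u=-s\cdot u$, it equals the It\^o integral $\frac12\int_Iu\cdot(dX-s\,dt)$, which is a martingale increment under $\PP_0$. The law $\PP_0$ is reversible, and both laws have one-time marginal $\pi$. It follows that
\begin{equation}\label{eq:cent}
\E[g_I\mid X_t]=\E[R_I-1\mid X_t]=0\qquad\text{for either endpoint $t$ of $I$.}
\end{equation}
Standard martingale estimates give
\begin{equation}\label{eq:mom}
\|g_I\|_{24}+\|R_I-1\|_{24}\le C|I|^{1/2}\qquad(|I|\le2).
\end{equation}
Define
\[
S_\tau=\frac1\tau\int_0^{T-\tau}g_{[t,t+\tau]}\,dt .
\]

\begin{lemma}[Reversal]\label{lem:rev}
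The family $\int_1^2\ell S_\ell\,d\ell$ is $C$-tame.
\end{lemma}

\begin{proof}
We use the two-pin probes $g_\ell=g_{[0,\ell]}$ and $f_\ell=R_{[0,\ell]}/p^0_\ell(X_0,X_\ell)$. The mean density of $f$ is $1$, and that of $g$ is a centered kernel by \eqref{eq:cent}. Because $\PP_0$ is reversible, the kernel $e^f_\ell$ is symmetric and $e^g_\ell$ is antisymmetric.

Let $\cN$ and $\cN'$ have the probes $(g,f,f)$ and $(f,f,g)$. Match the second pin of each probe with the first pin of the next one, cyclically. Put $r=t_2-t_1-\ell_1$ and $r'=t_3-t_2-\ell_2$. Both networks have the weight
\[
\phi=40\cdot\mathbf 1\big\{(t_1,t_3+\ell_3)/T\in\mathcal E,\ |r-r'|\le T/10\big\},\quad
\mathcal E=\big([0,\tfrac14]\times[\tfrac12,\tfrac34]\big)\cup\big([\tfrac14,\tfrac12]\times[\tfrac34,1]\big).
\]
On its support $r,r'\ge3T/40-3\ge T/20$. The weight is regular, since setting $\ell=0$ changes it only on a set of $t$ of volume $O(T^2)$.

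Take $\alpha,\bar\alpha$ as in the previous proof, with $a=1$. Then $\E[F\cN]$ and $\E[F\cN']$ are the integrals of $T^{-2}\phi\,\alpha_{t_1}(x)\bar\alpha_{t_3+\ell_3}(x)$ times, respectively,
\begin{gather*}
e^g_{\ell_1}(x,y)\,e_r(y,y)\,e^f_{\ell_2}(y,y')\,e_{r'}(y',y')\,e^f_{\ell_3}(y',x),\\
e^f_{\ell_1}(x,y)\,e_r(y,y)\,e^f_{\ell_2}(y,y')\,e_{r'}(y',y')\,e^g_{\ell_3}(y',x).
\end{gather*}
The substitution $y\leftrightarrow y'$, $r\leftrightarrow r'$, $\ell_1\leftrightarrow\ell_3$ preserves $t_1$, $t_3+\ell_3$ and $\phi$. It turns the second expression into minus the first. Hence $\E[\cN+\cN'\mid\mu_T]=0$.

Consider a term with $|J|\le1$ in which $g$ is replaced by its mean. Some probe $f$ is then replaced by $1$, so one variable of a centered kernel is integrated out and the term vanishes. By Lemma \ref{lem:net}, $\cN_{\{1\}}+\cN'_{\{3\}}$ is therefore $C$-tame. Integrating out the two free times in $\phi$ gives the factor $40\cdot\frac T4\cdot\frac T{10}=T^2$, so
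\[
\cN_{\{1\}}+\cN'_{\{3\}}=\int_1^2\Big(\int_0^{T/2}+\int_{T/2-\ell}^{T-\ell}\Big)g_{[t,t+\ell]}\,dt\,d\ell
=\int_1^2\Big(\ell S_\ell+\int_{T/2-\ell}^{T/2}g_{[t,t+\ell]}\,dt\Big)d\ell .
\]
The last inner integral is $C$-tame by Lemma \ref{lem:swap}(b).
\end{proof}

\subsection{Summation over scales}

\begin{lemma}\label{lem:tame}
The family $M_T$ is $C$-tame.
\end{lemma}

\begin{proof}
As a function of the right endpoint, $g$ satisfies $dg=2^{-1/2}(Ru-gw)\cdot dW$ by It\^o's formula. By \eqref{eq:mom}, the differences $g_{[t,t+\tau]}-(M_{t+\tau}-M_t)$ have $L^2$ norm $O(\tau)$. They are orthogonal for disjoint windows. Hence $S_\tau\to M_T$ in $L^2$ as $\tau\to0$, for fixed $T$.

Let $\tau\le1$, and use the subscripts $-$ and $+$ for the intervals $[t-\tau,t]$ and $[t,t+\tau]$. Since $R$ is multiplicative and $A$ is additive, $g_{[t-\tau,t+\tau]}=g_-R_++R_-g_+$. Therefore
\[
S_{2\tau}-S_\tau=\frac1{2\tau}\int_\tau^{T-\tau}\big[g_-(R_+-1)+(R_--1)g_+\big]dt-\frac1{2\tau}\Big(\int_0^\tau+\int_{T-2\tau}^{T-\tau}\Big)g_{[t,t+\tau]}\,dt .
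\]
By \eqref{eq:cent}, \eqref{eq:mom} and Lemma \ref{lem:swap}(a), the first term is $C\tau^{1/12}$-tame. By Lemma \ref{lem:swap}(b) and its time reversal, the second is $C\tau^{1/2}$-tame. Summing over $\tau=2^{-j}\ell$ with $j\ge1$ shows that $S_\ell-M_T$ is $C$-tame, uniformly in $\ell\in[1,2]$. Since
\[
\tfrac32M_T=\int_1^2\ell S_\ell\,d\ell-\int_1^2\ell(S_\ell-M_T)\,d\ell ,
\]
Lemma \ref{lem:rev} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For $T\le200$ we have $\|M_T\|_2\le10$. So the first assertion follows from \eqref{eq:tv} and Lemma \ref{lem:tame}.

Suppose that $\PP_w(B_n)\to0$ while $\PP_{w'}(B_n)\ge c'>0$ along a subsequence. By Girsanov's theorem, $T_n\to\infty$ along it. Write $w'=w+\theta_1u$ with $\|u\|_\infty=1$ and $\theta_1>0$. The functions $P_n(\theta)=\PP_{w+\theta u}(B_n)$ are uniformly Lipschitz on $[0,\theta_1]$, so a subsequence converges uniformly to a function $P_\infty$ with $P_\infty(0)=0$. Property (T2) at $w+\theta u$ gives $\limsup_n|P_n'(\theta)|\le C\omega(P_\infty(\theta))$. By Fatou's lemma,
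\[
P_\infty(\theta)\le C\int_0^\theta\omega(P_\infty(\theta'))\,d\theta' .
\]
The function $\omega$ is increasing on $[0,1]$ and $\int_0^1dp/\omega(p)=\infty$. Osgood's lemma gives $P_\infty\equiv0$, contradicting $P_\infty(\theta_1)\ge c'$. The converse follows by symmetry. Finally, if the supremum of the distances were $1$, there would be events with $\PP_w(B_n)\to0$ and $\PP_{w'}(B_n)\to1$.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Put $\lambda=1/h$, so that $\lambda\le\lambda h_*\le1/\kappa$. The samples $Y_i$ form a stationary Markov chain with kernel $k=\lambda\int_0^\infty e^{-\lambda t}p_t\,dt$. Write $\widehat k=k-1$, and let $k_+$ and $k_-$ be the symmetric and antisymmetric parts of $\dot k$. These three kernels are centered. Integrating the bounds of Lemma \ref{lem:kernel} gives, for some $c_0>0$,
\begin{equation}\label{eq:k}
\begin{gathered}
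k\ge2c_0(1+\lambda|z|^{2-d}),\qquad|\widehat k|\le C\lambda|z|^{2-d},\qquad|\dot k|+|k_-|\le C\lambda|z|^{3-d},\\
|k_+|\le C\lambda|z|^{4-d}\quad\text{if }d\ge5 .
\end{gathered}
\end{equation}
For kernels $H_1,\dots,H_m$, called \emph{letters}, define the \emph{word}
\[
[H_1,\dots,H_m]=\sum_{i=1}^{N-m}\prod_{j=1}^m\frac{H_j}k(Y_{i+j-1},Y_{i+j}).
\]
The likelihood derivative of $(Y_1,\dots,Y_N)$ is $[\dot k]$. By \eqref{eq:tv}, it suffices to prove
\begin{equation}\label{eq:goal}
\big\|\E\big[\,[\dot k]\mid\cC_N\big]\big\|_2^2\le C\lambda h_* .
\end{equation}

\subsection{Permuting regeneration blocks}

Declare each letter of a word to be either \emph{kept} or \emph{cut}, and define its cost by
\[
\sup_x\int\frac{H(x,y)^2}{k(x,y)}\,\pi(dy)\quad\text{if kept},\qquad\frac1N\sup_x\int H(x,y)^2\,\pi(dy)\quad\text{if cut}.
\]
The cost of a word is the product of the costs of its letters. Suppose that a string of at least two consecutive letters begins and ends with cut letters. A \emph{contraction} replaces this string by the composition of its letters, which is declared cut.

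\begin{lemma}[Cost of a word]\label{lem:word}
Let $Z$ be a word with $m\le3$ centered letters. Then $\|\E[Z\mid\cC_N]\|_2^2$ is at most $CN$ times the sum of the costs of the word and of its contractions.
\end{lemma}

\begin{proof}
Let $n$ be the number of cut letters. If $n=0$, the summands of $Z$ have mean zero and are uncorrelated at lags at least $m$. Their second moments are at most the cost, so the claim follows.

For $n\ge1$ we use splitting \cite{Nummelin}. Generate the chain with independent marks $\chi_i\sim\mathrm{Bernoulli}(c_0)$. If $\chi_i=1$, draw $Y_{i+1}$ afresh from $\pi$. Otherwise use the kernel $(k-c_0)/(1-c_0)$, which preserves $\pi$. The marks divide the chain into $K$ blocks $\mathsf b_1,\dots,\mathsf b_K$, with $K-1\sim\mathrm{Bin}(N-1,c_0)$. Given the marks, the blocks are independent stationary chains. Given $K$, the blocks are exchangeable, because all sequences of block lengths are equally likely.

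Given $Y$, the marks are independent with $\PP(\chi_i=1\mid Y)=c_0/k(Y_i,Y_{i+1})$. So $\E[Z\mid\cC_N]$ is unchanged if we replace $1/k$ by $\chi/c_0$ at each cut letter and by $(1-\chi)/(k-c_0)$ at each kept letter. The word then becomes $\sum_{j=1}^{K-n}\Psi(\mathsf b_j,\dots,\mathsf b_{j+n})$ for a fixed function $\Psi$. In $\Psi$, each cut letter joins the last point of one block to the first point of the next, and the kept letters lie inside blocks. If the block lengths do not fit this pattern, $\Psi=0$. Permuting the blocks preserves the cloud, so we may further replace the word by
\[
\frac{K-n}{K(K-1)\cdots(K-n)}\sum_{j_0,\dots,j_n\text{ distinct}}\Psi(\mathsf b_{j_0},\dots,\mathsf b_{j_n}),
\]
interpreted as $0$ when $K\le n$. The prefactor is at most $CK^{-n}$.

Condition on the marks and take the Hoeffding decomposition $\Psi=\sum_{J\subset\{0,\dots,n\}}\Psi_J$ of each summand. Integrating out the first or last block gives zero, because the letters are centered. So $\Psi_J=0$ unless $0,n\in J$. Integrating out a middle block produces a contraction, up to a bounded factor. The $L^2$ norm of $\Psi_J$ is at most that of the conditional expectation of $\Psi$ given the blocks in positions $J$. Using $k-c_0\ge k/2$ and integrating from right to left, we obtain
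\[
\|\Psi_J\|_2^2\le CN^{|J|-1}\,\mathrm{cost}_J ,
\]
where $\mathrm{cost}_J$ is the cost of the resulting word, which has $|J|-1$ cut letters.

For fixed $J$, group the summands by the set of blocks in positions $J$. There are at most $K^{|J|}$ groups. They are mutually orthogonal, and each has at most $CK^{n+1-|J|}$ terms. The conditional second moment of this component is therefore at most $CK^{2-|J|}N^{|J|-1}\mathrm{cost}_J$. Since $\E K^{2-|J|}\le CN^{2-|J|}$, the lemma follows.
\end{proof}

\subsection{Cancellation of the antisymmetric part}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
If $d\le5$, then $\sup_x\int\dot k^2\,d\pi\le C\lambda^2$ by \eqref{eq:k}. Cutting the single letter $\dot k$ proves \eqref{eq:goal}.

Let $d\ge6$. Put $\bar d=\max(d,8)$ and $r=N^{-2/(\bar d+4)}$. The definition of $h_*$ gives
\begin{equation}\label{eq:r}
Nr^6\le h_*,\qquad r^{2-\bar d}\le Nh_*,\qquad\int_\Omega(|z|+r)^{8-2d}\,dz\le Ch_*^2 .
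\end{equation}
Let $H$ be $\widehat k$, $k_-$ or $k_+$, and let $j$ be $2$, $3$ or $4$ respectively, so that $|H|\le C\lambda|z|^{j-d}$. Let $H^<$ be the centering of $H1_{|z|<r}$, and let $H^>=H-H^<$. Then
\[
|H^<|\le C\lambda\big(|z|^{j-d}1_{|z|<r}+r^j\big),\qquad|H^>|\le C\lambda(|z|+r)^{j-d}.
\]
We always keep $H^<$ and cut $H^>$. By the lower bound in \eqref{eq:k}, $H^<$ costs at most $C\lambda r^{2j-2}$. For $j\le3$, \eqref{eq:r} shows that $H^>$ costs at most $C\lambda^2r^{2j-\bar d}/N\le C\lambda r^{2j-2}$. For $j=4$, it costs at most $C\lambda^2h_*^2/N$. Lemma \ref{lem:word} thus bounds the squared norm of $\E[\,[k_+]\mid\cC_N]$ by
\[
C(N\lambda r^6+\lambda^2h_*^2)\le C\lambda h_* .
\]

For $k_-$, observe that $\E[\,[1,k_-,1]\mid\cC_N]=0$. Indeed, after the $i$-th summand is multiplied by the density of the chain, the points $Y_{i+1}$ and $Y_{i+2}$ occur only in the antisymmetric factor $k_-$. Exchanging them changes the sign and preserves the cloud. Substituting $1=k-\widehat k$ in both outer letters gives
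\[
[k_-]=[1,k_-,1]+[\widehat k,k_-]+[k_-,\widehat k]-[\widehat k,k_-,\widehat k]+Z_0 .
\]
Here $Z_0$ consists of four summands from the two ends of the chain, and $\|Z_0\|_2^2\le C\lambda$ by \eqref{eq:k}.

Split every letter of the three words containing $\widehat k$ as $H^<+H^>$. Each resulting word costs at most $C\lambda r^2\cdot\lambda r^4\le C\lambda h_*/N$. In a contraction, the two outer letters of the string are bounded by $C\lambda(|z|+r)^{2-d}$. The convolution of these two bounds is at most $C\lambda^2(|z|+r)^{4-d}$. A middle letter, if present, is bounded by the integrable function $C|z|^{3-d}$. By Young's inequality and \eqref{eq:r}, the composed letter costs at most $C\lambda^4h_*^2/N\le C\lambda h_*/N$. A letter outside the string costs at most $C$. Lemma \ref{lem:word} now gives \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Here $d\ge4$, $\lambda=1/h$ is arbitrary, and $T=Nh\ge1$. Constants may depend on $\rho$, $w$, $M$ and $\eta$. We normalize $\|\varphi\|_{C^M}\le1$ and treat one matrix entry at a time.

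The moments of $\eta(|z|)(z\otimes z/|z|^2-I/d)$ of order less than $M$ vanish. For orders $0$ and $1$ this follows from the angular integral, and for higher orders from the choice of $\eta$. By Taylor's theorem,
\begin{equation}\label{eq:hat}
\|\widehat H_r-H_r\|_\infty\le Cr^{d+M}.
\end{equation}
Let $\cG=|z|^{2-d}$. Then $\iint|\widehat H_r|\,\cG\le Cr^2$ and $\cG*\cG\le C\cG$. For $n\ge1$, let $1+Q_n$ be the $n$-step kernel of the chain $Y$, and let $Q_0$ be the identity. The densities of the Poisson arrival times sum to $\lambda$. Weighted by $n$, they sum to $\lambda(1+\lambda t)$. Lemma \ref{lem:kernel} therefore gives
\begin{equation}\label{eq:Q}
\sum_{n\ge1}|Q_n|\le C\lambda\cG,\qquad\sum_{n\ge1}n|Q_n|\le C\lambda(1+\lambda)\cG .
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
For $r\le\frac14$,
\[
\Big|\E U_r-\int\varphi\rho\,\Theta^\circ\,dx\Big|\le Cr\log\frac1r+C\frac{1+h}{Tr^2}.
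\]
\end{lemma}

\begin{proof}
Summing over the index difference gives
\[
\E U_r=r^{-4}\int_0^\infty\vartheta(t)\iint H_r\,(p_t-1)\,d\pi\,d\pi\,dt,\qquad\vartheta(t)=\E\Big(1-\frac{1+\mathrm{Poisson}(\lambda t)}N\Big)_+ .
\]
Since $0\le1-\vartheta(t)\le(h+t)/T$, replacing $\vartheta$ by $1$ causes an error of at most $C(1+h)/(Tr^2)$.

We use the short-time expansion of the heat kernel \cite[Theorems 2.26 and 2.30]{BGV}. For $t\le1$, $|z|\le\frac14$ and $n$ large enough, it states that
\[
\rho(x)\rho(y)p_t(x,y)=(4\pi t)^{-d/2}e^{-|z|^2/4t}\sum_{j=0}^nt^jb_j(x,y)+\text{a remainder bounded in }C^1 .
\]
The $b_j$ are smooth, and
\[
b_0=\sqrt{\rho(x)\rho(y)}\,\exp\Big(\frac12\int_0^1w(x+\theta z)\cdot z\,d\theta\Big).
\]
Integrating in time, we obtain
\[
\rho(x)\rho(y)\int_0^\infty(p_t-1)\,dt=\frac{b_0\,|z|^{2-d}}{(d-2)|\mathbb S^{d-1}|}+\sum_{j=1}^n\psi_j(|z|)\,b_j+b_\infty ,
\]
where $b_\infty$ is Lipschitz and $|\psi_j|\le C|z|^{4-d}\log(1/|z|)$.

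In the variables $(m,z)$, every function of $m$ and $|z|$ integrates to zero against $H_r$. Subtracting the values at $z=0$ from $b_1,\dots,b_n,b_\infty$ shows that these terms contribute $O(r^5\log(1/r))$ to the integral against $H_r$. Only the part of $b_0$ that is even in $z$ contributes, and this part is
\[
\rho(m)\Big(1+\tfrac18\,z\cdot\Theta(m)z\Big)+O(|z|^4).
\]
The mean of $(e\otimes e-I/d)(e\cdot\Theta e)$ over $e\in\mathbb S^{d-1}$ is $2\Theta^\circ/(d(d+2))$. The main term is therefore
\[
\frac{r^4}{4d(d^2-4)}\int\eta(\varrho)\varrho^3\,d\varrho\int\varphi\rho\,\Theta^\circ\,dx=r^4\int\varphi\rho\,\Theta^\circ\,dx .\qedhere
\]
\end{proof}

\begin{lemma}[Covariance]\label{lem:var}
For $r\le r'\le\frac14$,
\[
|\mathrm{Cov}(U_r,U_{r'})|\le C\sigma(r)\sigma(r')\frac r{r'}+C\frac{(1+h)^2}{Tr^6}.
\]
\end{lemma}

\begin{proof}
We first omit the prefactor $h^2/(N^2r^4r'^4)$. In $\E[\widehat H_r(Y_i,Y_j)\widehat H_{r'}(Y_{i'},Y_{j'})]$, sort the four indices. Each of the three gaps contributes $Q_0$ if it is zero and $1+Q_n$ if it is $n\ge1$. Expand the product. Terms with $1$ in the first or last gap vanish by centering. Three kinds of terms remain.

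\emph{All three gaps carry $Q$.} Bound $\widehat H_{r'}$ by a constant and sum over the gaps using \eqref{eq:Q}. At least one gap between $i$ and $j$ is positive, and $\cG*\cG\le C\cG$. The total is at most
\begin{equation}\label{eq:conn}
CN\lambda(1+\lambda)^2\iint|\widehat H_r|\,\cG\le CN\lambda(1+\lambda)^2r^2 .
\end{equation}

\emph{The middle gap carries $1$ and separates the two pairs.} These terms are the products of the two means, summed over disjoint intervals $[i,j]$ and $[i',j']$. Subtracting the product of the expectations leaves the sum over intersecting intervals. For lengths $n$ and $n'$ there are at most $N(n+n'+1)$ such pairs. By \eqref{eq:Q}, the total is at most $CN\lambda^2(1+\lambda)r^2r'^2$, which is dominated by \eqref{eq:conn}.

\emph{The middle gap carries $1$ and both pairs straddle it.} The total is at most a bounded number of sums of the form $N^2\sum_{n,n'\ge0}|\mathrm{Tr}(\widehat H_rQ_n\widehat H_{r'}Q_{n'})|$, where either $Q$ may be replaced by its adjoint. We claim that
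\begin{equation}\label{eq:HQ}
\sum_{n\ge0}|\widehat H_rQ_n|(x,y)\le C(1+\lambda r^2)\Big(\frac r{|z|+r}\Big)^{d-1}.
\end{equation}
The same bound then holds for the adjoints, by time reversal. The term $n=0$ satisfies it by \eqref{eq:hat}. For $n\ge1$ we have $\widehat H_rQ_n=(I-\Pi)H_rQ_n$, and
\[
\sum_{n\ge1}|H_rQ_n|(x,y)\le\lambda\int_0^\infty\Big|\int H_r(x,x')\,(p_t(x',y)-1)\,\pi(dx')\Big|\,dt .
\]
If $|z|\le2r$, this is at most $C\lambda r^2$. Otherwise, the vanishing zeroth moment and the gradient bound of Lemma \ref{lem:kernel} show that it is at most $C\lambda r^{d+1}|z|^{1-d}$. Averaging over $x$ bounds the part containing $\Pi$ by $C\lambda r^{d+1}$. This proves \eqref{eq:HQ}. Since $\int(|z|+r)^{1-d}(|z|+r')^{1-d}dz\le Cr'^{\,2-d}$, the terms of the third kind total at most
\[
CN^2(1+\lambda r^2)(1+\lambda r'^2)\,r^{d-1}r' .
\]

With the prefactor restored, this is $C\sigma(r)\sigma(r')(r/r')^{d/2-1}$, and $d/2-1\ge1$. The bound \eqref{eq:conn} becomes at most $C(1+h)^2/(Tr^6)$.
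\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
We first check that (iii) implies $\varepsilon_N\to0$ in \eqref{eq:eps}. In all cases $T\to\infty$ and $r_+\to0$.
\begin{itemize}
\item If $4\le d\le7$, then $\sigma\le2$ on $\mathcal R$, $|\mathcal R|\to\infty$, and $Tr_-^6\ge T^{1/7}$.
\item If $d=8$, the last two terms of \eqref{eq:eps} are at most $C(1+h)^2/\log T$. This tends to zero because $h^2=o(\log N)$, and $T\ge N$ whenever $h\ge1$.
\item If $d\ge9$, each of the last two terms is at most
\[
(1+h)^2\,T^{-\frac{d-8}{d-2}}\le2T^{-\frac{d-8}{d-2}}+2(h/h_*)^{\frac{d+4}{d-2}} .
\]
\end{itemize}

The factor $r/r'$ in Lemma \ref{lem:var} is summable over dyadic scales. Together with Lemma \ref{lem:bias}, this shows that the average of $U_r(\varphi)$ over $\mathcal R$ estimates $\int\varphi\rho\Theta^\circ\,dx$ with root mean square error at most $C\|\varphi\|_{C^M}\varepsilon_N$. Since $\rho\Theta^\circ$ is smooth, the expected uniform error after Stage 1 is at most
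\[
CL_N^{M+d}\varepsilon_N+CL_N^{-M-d}\le C\varepsilon_N^{1/2}.
\]
The map $E\mapsto E+|E|I/\sqrt{d(d-1)}$ is Lipschitz and sends $(w\otimes w)^\circ$ to $w\otimes w$. Hence $\E\|\widehat\Sigma_N-w\otimes w\|_\infty\le C\varepsilon_N^{1/2}$, which proves (i).

With probability tending to one, this error is at most $\varepsilon_N^{1/4}$. Comparison with $w$ in Stage 3 then gives
\[
\|\widehat w_N\|_{C^1}\le\|w\|_{C^1}+2,\qquad\|\widehat w_N\otimes\widehat w_N-w\otimes w\|_\infty\le C\varepsilon_N^{1/4}.
\]
By the Arzel\`a--Ascoli theorem, any sequence obeying these bounds is relatively compact in the uniform norm. Each limit point $\tilde w$ is continuous and satisfies $\tilde w\otimes\tilde w=w\otimes w$. So $\tilde w=\pm w$, with a sign that is locally constant on $\{w\ne0\}$. If this set is connected, the sign is global, and (ii) follows.

Finally, suppose that $d\ge8$ or $h\le N^{-\alpha}$. Then $r_+\le T^{-\alpha'}$ for some $\alpha'>0$, and we can fix $M$ so that $Tr_+^M\le r_+$. By \eqref{eq:hat}, using $H_r$ in place of $\widehat H_r$ changes $U_r$ by at most $C\|\varphi\|_{C^M}Tr^{d+M-4}\le C\|\varphi\|_{C^M}\varepsilon_N$. By \eqref{eq:Q}, the Fourier coefficients of $\cC_N/N$ are unbiased estimates of those of $\rho$, with variance at most $C(1+h)/T\le C\varepsilon_N^2$. Their series, truncated at $L_N$, therefore approximates $\rho$ in $C^2$ with expected error $O(\varepsilon_N^{1/2})$. As $\rho$ is bounded below, using this series in Stage 2 adds an error of order $\varepsilon_N^{1/2}$ in probability. The rest of the argument is unchanged.
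\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Zeng} Z. Zeng, P. Hu, C. Bao, Y. Zhu, and Z. Shi. Reconstruction of dynamical systems from data without time labels. arXiv:2312.04038, 2023.

\bibitem{Yang} Y. Yang, L. Nurbekyan, E. Negrini, R. Martin, and M. Pasha. Optimal transport for parameter identification of chaotic dynamics via invariant measures. \emph{SIAM J. Appl. Dyn. Syst.}, 22:269--310, 2023.

\bibitem{BMY} J. Botvinick-Greenhouse, R. Martin, and Y. Yang. Learning dynamics on invariant measures using PDE-constrained optimization. \emph{Chaos}, 33:063152, 2023.

\bibitem{CDGZ} Y. Chen, S. Das, W. Guo, and X. Zhong. Physics-informed machine learning for reconstruction of dynamical systems with invariant measure score matching. arXiv:2601.12675, 2026.

\bibitem{SD1} R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

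\bibitem{SD2} R. Schwank and M. Drton. Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288, 2026.

\bibitem{BY} J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

\bibitem{RS} L. Rey-Bellet and K. Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. \emph{Nonlinearity}, 28:2081--2103, 2015.

\bibitem{Pem} A. Pemmasani. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587, 2026.

\bibitem{Smiga} J. A. Smiga, M. Radaelli, F. C. Binder, and G. T. Landi. Stochastic metrology and the empirical distribution. arXiv:2305.16480, 2023.

\bibitem{Tran} L. V. Tran, T. Tran, and P. Nguyen. Robust SDE parameter estimation under missing time information setting. arXiv:2601.20268, 2026.

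\bibitem{DF} P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. \emph{Ann. Probab.}, 8:115--130, 1980.

\bibitem{Werner} W. Werner. On the spatial Markov property of soups of unoriented and oriented loops. In \emph{S\'eminaire de Probabilit\'es XLVIII}. Springer, 2016.

\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{MB} M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory}, 53:2317--2329, 2007.

\bibitem{BH} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131:528--552, 2005.

\bibitem{JWX} S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

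\bibitem{DEK} A. Dvoretzky, P. Erd\H os, and S. Kakutani. Double points of paths of Brownian motion in $n$-space. \emph{Acta Sci. Math. (Szeged)}, 12:75--81, 1950.

\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{BGV} N. Berline, E. Getzler, and M. Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.

\end{thebibliography}

\end{document}
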